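# Creases of Functions of Higher Order Bounded Variation and the Failure of the Coarea Formula in Several Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the total variation $|D^ku|$ of order $k\ge2$ in dimension $n\ge2$. We characterize the sets along which $\nabla^{k-1}u$ can jump: up to a null set, they are the subsets of countable unions of Lipschitz graphs of Besov class $B^1_{1,1}$. We then determine which functions are superpositions, of finite total variation, of functions without Cantor part, and we construct one that is not. In this sense there is no coarea formula of higher order, even up to a constant. Consequently, for every lower semicontinuous seminorm equivalent to $|D^ku|$, there is a regularization problem with a single distributional measurement whose minimizers all have a Cantor part. Finally, for periodic data of bandwidth $N$, we give a formula in terms of sets and perimeters that determines the $G^k$-norm up to a factor of order $\sqrt{\log N}$. This order is sharp for that formula.

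*Key words and phrases.* $G$-norm, bounded Hessian, coarea formula, rectifiability, representer theorem.

## 1. Introduction

Regularization with higher order total variation leads to functionals

$$\mathcal F(u)=\mathcal S(u)+\alpha|D^ku|,\qquad \alpha>0,$$

where $\mathcal S$ measures the fit to the data. Extending work of Meyer [Mey01], Pöschl & Scherzer [PosSch08] characterized the minimizers through the dual norm of $|D^k\cdot|$, the $G^k$-norm. In two situations this characterization becomes geometric.

1. For $k=1$, the coarea formula [FleRis60] splits a function into characteristic functions without increasing the total variation. The $G$-norm of $f$ is therefore the supremum of the ratios $|\int_Ef|/\mathrm{Per}(E)$ [Str83].
2. In one variable, every function splits in the same way into truncated powers $(x-t)_+^{k-1}$. The explicit minimizers in [PosSch08, Section 5] are splines.

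In both cases, problems with finitely many measurements have piecewise polynomial minimizers [UnsFagWar17, BoyEtAl19, BreCar20].

For $k\ge2$ in several variables the literature works without such a decomposition (see for instance [Val14]). For the Hessian–Schatten variation, Ambrosio, Aziznejad, Brena & Unser [AmbEtAl22] and Ambrosio, Brena & Conti [AmbBreCon23] proved density results for piecewise affine functions. The latter paper also exhibits extreme points of the unit ball that are not piecewise affine. Such examples leave open whether curved pieces, a constant factor, or a better choice of norm would restore the coarea formula. For vector-valued first order total variation this does happen: the extreme points depend on the norm [BreIglWal24], but one can always decompose componentwise. For $k=1$ there is even a refined atomic decomposition [SpeStoSto25].

We show that none of these remedies works for $k,n\ge2$. We call the jump set of $\nabla^{k-1}u$ the *crease* of $u$, and we call $u$ *special* if $D^ku$ has no Cantor part.

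- **Creases** (Theorem 3.3). A rectifiable set of finite measure lies in a crease, up to a null set, if and only if its flatness numbers satisfy $\int_0^1\beta\,dr/r<\infty$ almost everywhere. The condition does not depend on $k\ge2$.
- **Superpositions** (Theorems 4.1 and 5.1). A function is a superposition of special functions if and only if $D^ku$ vanishes on every set that is negligible for all creases. There is a function in $C_c^{k-1}\cap BV^k$ for which this fails.
- **Minimizers** (Theorem 6.1). No $L^1$-closed family of normalized special functions computes the $G^k$-norm up to a constant. For every equivalent lower semicontinuous seminorm, one distributional measurement can force a Cantor part in all minimizers.
- **A substitute** (Theorem 7.2). For periodic data of bandwidth $N$, a ratio over sets determines the $G^k$-norm up to a factor $C\sqrt{\log N}$, and this order is sharp for that ratio.

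Creases are rectifiable by the first order theory [Dem84, AmbFusPal00], and those of convex functions are $C^2$-rectifiable [Alb94]. Theorem 3.3 identifies the exact class. It is a counterpart of the characterization of rectifiability by *square* summability of $L^2$ flatness numbers, due to Tolsa and Azzam & Tolsa [Tol15, AzzTol15]. Its proof adapts the mechanism of Uspenskii's theorem that traces of $W^{2,1}$ functions lie in $B^1_{1,1}$ (see [MirRus15]), and the boundary layers of Gagliardo [Gag57].

Section 2 contains the definitions. Sections 3 and 4 characterize creases and superpositions. Section 5 presents the example, which is applied to minimizers in Section 6. Section 7 treats band-limited data. Appendix A states the results that we quote.

**Prerequisites.** Throughout, $k,n\ge2$, $d=n-1$ and $r_j=2^{-j}$. The set $\Omega\subset\mathbb R^n$ is a bounded connected Lipschitz domain. Points of $\mathbb R^n$ are written $X=(x,x_n)$ with $x\in\mathbb R^d$. Constants in $\lesssim$ may depend on $n$, $k$ and on objects fixed in the argument, but not on the scale.

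## 2. G-Norm and Special Functions

The space $BV^k$, on $\Omega$ or on $\mathbb R^n$, consists of the functions $u\in W^{k-1,1}$ for which $D^ku$ is a finite measure. We also write $|D^ku|$ for the total mass of this measure. Since $D^ku$ is a symmetric tensor, its decomposition reads

$$D^ku=\nabla^ku\,\mathcal L^n+\theta\,\nu^{\otimes k}\,\mathcal H^d|_{J_u}+D^k_cu .$$

Here $J_u$ is the crease, $\nu$ is its unit normal, $\theta$ is a scalar, and $D^k_cu$ is the Cantor part. The special functions form a norm closed subspace.

Let $M_k$ be the set of $u\in BV^k(\Omega)$ that are orthogonal to all polynomials of degree less than $k$. As in [PosSch08, Example 3.6], we put

$$\|f\|_{G^k}=\sup\Big\{\int_\Omega fu:\ u\in M_k,\ |D^ku|\le1\Big\},\qquad f\in L^\infty(\Omega).$$

**Definition 2.1.** A function $u\in BV^k$ is a *superposition of special functions* if there are a measure $\pi$ on some parameter space and special functions $v_t$ such that

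$$u=\int v_t\,d\pi(t)\ \text{ as distributions},\qquad \int|D^kv_t|\,d\pi(t)<\infty .$$

The second integral is the *cost* of the superposition.

**Definition 2.2.** For $h:\mathbb R^d\to\mathbb R$ let

$$\operatorname{osc}_h(x,r)=\inf_{\ell\text{ affine}}r^{-n}\int_{B(x,r)}|h-\ell|,\qquad [h]=\int_0^\infty\!\!\int_{\mathbb R^d}\operatorname{osc}_h(x,r)\,dx\,\frac{dr}r .$$

We call $h$ *admissible* if it is Lipschitz, has compact support, and satisfies $[h]<\infty$. A *Besov graph* is the image under a rigid motion of the graph of an admissible function. A Borel set is *crease-null* if it meets every Besov graph in an $\mathcal H^d$-null set.

The quantity $[h]$ is one of the standard seminorms of $B^1_{1,1}$. With $\Delta_y^2h(x)=h(x+y)+h(x-y)-2h(x)$ we have

$$\iint|\Delta_y^2h(x)|\,|y|^{-n}\,dx\,dy\lesssim[h].\tag{2.1}$$

Indeed, subtracting an affine function shows that the integral of $|\Delta^2_yh(x)|$ over $x\in B(z,r)$, $|y|\le r$ is at most $Cr^{d+n}\operatorname{osc}_h(z,2r)$. Integration in $z$ and $r$ gives (2.1).

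For a Borel set $S$ with $\mathcal H^d(S)<\infty$, the flatness numbers are

$$\beta_S(X,r)=\inf_{L\text{ hyperplane}}r^{-n}\int_{S\cap B(X,r)}\operatorname{dist}(Y,L)\,d\mathcal H^d(Y).$$

## 3. Characterization of Creases

The first lemma glues approximating hyperplanes into a Besov graph. The second constructs a function that bends along a given Besov graph.

**Lemma 3.1.** *Let $F\subset\mathbb R^d$ be compact and $g:F\to\mathbb R$. Suppose that for $x\in F$ and $j\ge j_0$ there are affine functions $\ell_{x,j}$ and numbers $a_j(x)\ge0$ with $\ell_{x,j}(x)\to g(x)$ and $\sup_F\sum_ja_j<\infty$. Suppose also that*

$$|\ell_{x,j}-\ell_{y,i}|\le r_ja_j(x)\ \text{ on }B(x,10r_j)\tag{3.1}$$

*whenever $y\in F\cap B(x,10r_j)$ and $i\in\{j,j+1\}$. Then $g$ is the restriction of an admissible function.*

*Proof.* Take a maximal $r_j$-separated subset of $F$. To each of its points $z$ attach a smooth function $\varphi_{z,j}$ supported in $B(z,3r_j)$, so that $\sum_z\varphi_{z,j}=1$ within distance $r_j$ of $F$. Let $\chi_j$ be a cutoff that equals $1$ on $F$ and is supported within distance $r_{j+1}$ of $F$. All these functions can be chosen with $m$-th derivatives $O(r_j^{-m})$. Put

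$$g_j=\sum_z\varphi_{z,j}\ell_{z,j},\qquad e_j=\chi_j(g_{j+1}-g_j),\qquad h=g_{j_0}+\sum_{j\ge j_0}e_j,$$

and

$$A_j(p)=\sup_{B(p,r_j)}\ \sum_{m=0}^2r_j^{m-1}|\nabla^me_j| .$$

We have $A_j(p)=0$ if $\operatorname{dist}(p,F)>2r_j$. Otherwise let $x$ be a point of $F$ nearest to $p$. Subtracting $\ell_{x,j}$ from $g_j$ and $g_{j+1}$ and using (3.1) gives $A_j(p)\lesssim a_j(x)$. Hence $\sum_jA_j$ is bounded and has bounded support. In particular, the series for $h$ converges uniformly and $h$ is Lipschitz.

For $r\le r_j$, Taylor's formula gives $\operatorname{osc}_{e_j}(p,r)\lesssim(r/r_j)A_j(p)$. For $r>r_j$, the choice $\ell=0$ gives $\int\operatorname{osc}_{e_j}(p,r)\,dp\lesssim(r_j/r)\int A_j$. Thus $[e_j]\lesssim\int A_j$, and so $[h]<\infty$. Finally, $h=\lim g_j=g$ on $F$. □

For admissible $h$ let $N_h=(-\nabla h,1)$, and let $m_h$ be the image of Lebesgue measure under $x\mapsto(x,h(x))$.

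**Lemma 3.2.** *Let $h$ be admissible and $\varphi\in C_c^\infty(\mathbb R^n)$. For $0<\varepsilon<1$ there is a special function $v_\varepsilon$ such that $D^kv_\varepsilon$ has singular part $\varphi N_h^{\otimes k}m_h$, and*

$$\lim_{\varepsilon\to0}\|v_\varepsilon\|_{W^{k-1,1}}=0,\qquad\lim_{\varepsilon\to0}|D^kv_\varepsilon|=C_k\int|\varphi||N_h|^k\,dm_h .$$

*On the class $\operatorname{Lip}h+[h]\le M$ these norms are uniformly bounded, and $v_\varepsilon\in L^1$ depends continuously on $h$ in the uniform norm.*

*Proof.* Let $\eta$ be an even mollifier supported in the unit ball, and put

$$H(x,t)=t+\int h(x-cty)\,\eta(y)\,dy,\qquad t>0.$$

Choose $c=c(M)\in(0,1]$ so that $\frac12\le\partial_tH\le\frac32$. Define $\rho$ above the graph of $h$ by $\rho(x,H(x,t))=t$. The gradient of $\rho$ is bounded, and for almost every $x$ it tends to $N_h(x)$ as $t\to0$.

Derivatives of $H$ of order $m\ge2$ vanish when $h$ is affine. They are therefore $O(t^{1-m}\operatorname{osc}_h(x,t))$. Since $\operatorname{osc}_h\lesssim1$, implicit differentiation gives the same bound for $\nabla^m\rho$.

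Let $\zeta$ be smooth on $[0,\infty)$, with $\zeta(t)=t^{k-1}/(k-1)!$ for $t\le\frac12$ and $\zeta(t)=0$ for $t\ge1$. Set $v_\varepsilon=\varphi\,\varepsilon^{k-1}\zeta(\rho/\varepsilon)$ above the graph and $v_\varepsilon=0$ below it. The derivatives of order less than $k$ are bounded and are supported in a set of volume $O(\varepsilon)$. Those of order at most $k-2$ vanish on the graph, and $\nabla^{k-1}v_\varepsilon$ has upper trace $\varphi N_h^{\otimes(k-1)}$. For $0<t<\varepsilon$,

$$\nabla^kv_\varepsilon=\varphi\,\varepsilon^{-1}\zeta^{(k)}(t/\varepsilon)\,(\nabla\rho)^{\otimes k}+O\big(1+t^{-1}\operatorname{osc}_h(x,t)\big).$$

The integral of the error over the support tends to zero, because $[h]<\infty$. The claims follow with $C_k=1+\int_0^1|\zeta^{(k)}|$. □

**Theorem 3.3.** *Let $S\subset\mathbb R^n$ be a countably $d$-rectifiable Borel set with $\mathcal H^d(S)<\infty$ and measurable unit normal $\nu$. The following are equivalent, where inclusions are understood up to $\mathcal H^d$-null sets.*

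(a) *$S\subset J_u$ for some $u\in BV^k(\mathbb R^n)$.*

(b) *$S$ is contained in countably many Besov graphs.*

(c) *$\int_0^1\beta_S(X,r)\,dr/r<\infty$ for $\mathcal H^d$-almost every $X\in S$.*

(d) *For every $\theta\in L^1(S)$ there is a special $u\in BV^k(\mathbb R^n)$ with jump part $\theta\nu^{\otimes k}\mathcal H^d|_S$ and $|D^ku|\le C(k)\|\theta\|_{L^1(S)}$.*

*In (b) one can use graphs of admissible functions over the coordinate hyperplanes. If $\nu_n\neq0$ almost everywhere on $S$, the hyperplane $\{x_n=0\}$ suffices.*

*Proof.* **(a) ⇒ (b).** Passing to the derivatives of order $k-2$, it is enough to treat the crease of a function $w\in BV^2(\mathbb R^n)$. By rectifiability, it is enough to treat its intersection with the graph $\Gamma$ of a $1$-Lipschitz function $g$.

Write $X=(x,g(x))$. Let $P^\pm_{x,j}$ be the affine function with the same mean and the same mean gradient as $w$ on $B(X\pm100r_je_n,r_j)$. Put

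$$W_j^\pm(x)=X+\{(p,p_n):|p|<12r_j,\ 30r_j<\pm p_n<120r_j\},$$

$$b_j(x)=r_j^{-d}\,|D^2w|\big(W_j^+(x)\cup W_j^-(x)\big).$$

Points of $W_j^\pm(x)$ have vertical distance between $18r_j$ and $132r_j$ from $\Gamma$. So a given point lies in such a cylinder for boundedly many $j$, and then for a set of $x$ of measure $O(r_j^d)$. By Fubini's theorem,

$$\int\sum_jb_j(x)\,dx\lesssim|D^2w| .\tag{3.2}$$

If $|y-x|\le10r_j$ and $i\in\{j,j+1\}$, the ball defining $P^\pm_{y,i}$ lies in $W^\pm_j(x)$. For $Q_{x,j}=P^+_{x,j}-P^-_{x,j}$, Poincaré's inequality on the two cylinders therefore gives

$$r_j^{-1}|(Q_{x,j}-Q_{y,i})(X)|+|\nabla Q_{x,j}-\nabla Q_{y,i}|\lesssim b_j(x).\tag{3.3}$$

Since $w\in W^{1,1}$, almost every $X\in\Gamma$ is a Lebesgue point of $w$. Together with (3.2) and (3.3), this gives $Q_{x,j}(X)\to0$, and then $Q_{x,j}(X)=O(r_j)$, for almost every $x$. At almost every $X\in J_w\cap\Gamma$, the gradients $\nabla Q_{x,j}$ converge to the jump of $\nabla w$. This jump is a nonzero vector normal to $\Gamma$, so its last component is nonzero.

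Thus the projection of $J_w\cap\Gamma$ is exhausted, up to a null set, by countably many compact sets $F$ of the following kind. For some $M$ and $j_0$, and all $x\in F$ and $j\ge j_0$,

$$\sum_{i\ge j_0}b_i(x)\le M,\qquad|Q_{x,j}(X)|\le Mr_j,\qquad M^{-1}\le|\partial_nQ_{x,j}|\le|\nabla Q_{x,j}|\le M .$$

Let $\ell_{x,j}$ be the affine function whose graph is $\{Q_{x,j}=0\}$. Then $\ell_{x,j}(x)\to g(x)$. Over $B(x,10r_j)$ this graph stays within distance $C_Mr_j$ of $X$, and there $|Q_{y,i}|\le C_Mr_jb_j(x)$ by (3.3). Dividing by $|\partial_nQ_{y,i}|$ gives (3.1) with $a_j=C'_Mb_j$. Lemma 3.1 applies.

**(b) ⇒ (c).** Let $h$ be admissible. We prove (c) almost everywhere on its graph. Let $m=\mathcal H^d|_S$, and let $\bar m$ be the projection of $m$ to $\mathbb R^d$. By the maximal theorem it suffices to consider $x$ in a compact set $F$ on which $\bar m(B(x,r))\le Mr^d$ for all $r$.

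For $Y=(y,y_n)$, let $D(Y)$ be the distance from $Y$ to the graph of $h|_F$. Let $\lambda_Y$ be the uniform probability measure on $B(y,\frac12\operatorname{dist}(y,F))$, or the Dirac mass at $y$ if $y\in F$.

The measure $\int\lambda_Y\,dm(Y)$ has density $O(M)$. On $F$ it equals $\bar m|_F$, for which this follows from the choice of $F$. At $z\notin F$, the contributing balls have radius comparable to $\operatorname{dist}(z,F)$, and their centers lie in a ball of comparable radius centered on $F$.

Let $X=(x,h(x))$ with $x\in F$, and let $\ell$ be optimal for $\operatorname{osc}_h(x,2r)$. Its slope is $O(\operatorname{Lip}h)$. For $Y\in B(X,r)$ we therefore have $|y_n-\ell(y)|\lesssim D(Y)+\int|h-\ell|\,d\lambda_Y$. Hence

$$\beta_S(X,r)\lesssim r^{-n}\int_{B(X,r)}D\,dm+M\operatorname{osc}_h(x,2r).$$

Integrate over $x\in F$ and against $dr/r$. The second term gives at most $M[h]$. In the first term, a point $Y$ contributes only if $r>D(Y)>0$, and then for a set of $x$ of measure $O(r^d)$. Since $\int_D^\infty Dr^{-2}dr=1$, this term gives $O(\mathcal H^d(S))$.

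**(c) ⇒ (b), with the supplement.** By rectifiability, $S$ is covered by Lipschitz graphs over the hyperplanes named in the statement. Let $g$ define one of them, and let $A$ be the projection of the part of $S$ on this graph. Whenever $|A\cap B(x,r)|\ge\frac12|B(x,r)|$, we have

$$\inf_\ell\int_{A\cap B(x,r)}|g-\ell|\lesssim r^n\beta_S(X,Cr),\qquad C=1+\operatorname{Lip}g.\tag{3.4}$$

To see this, consider a hyperplane $L$ with unit normal $e$. If $|e_n|\ge c$, vertical and Euclidean distances to $L$ are comparable. If $|e_n|<c$ and $c$ is small, the density assumption forces the integral of the distance to $L$ to be $\gtrsim r^n$, and a constant $\ell$ suffices.

Exhaust $A$, up to a null set, by compact sets $F$ on which the density assumption holds for $r\le11r_{j_0}$ and $\sum_{j\ge j_0}\beta_S(X,11Cr_j)$ is bounded. Let $\ell_{x,j}$ be a best affine $L^1$ approximation of $g$ on $A\cap B(x,r_j)$. Compare $\ell_{x,j}$ and $\ell_{y,i}$ with a best approximation on $A\cap B(x,11r_j)$. An affine function is controlled on a ball by its mean modulus on any subset of half the measure. So (3.4) gives (3.1) with $a_j(x)\lesssim\beta_S(X,11Cr_j)$, and Lemma 3.1 applies.

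**(b) ⇒ (d).** Split $S$ into disjoint Borel pieces of Besov graphs. On each piece the prescribed measure has the form $\varphi N_h^{\otimes k}m_h$ with $\varphi\in L^1(|N_h|^km_h)$. Write $\varphi$ as a series of test functions whose norms in this space sum to at most twice that of $\varphi$. Apply Lemma 3.2 to each term with sufficiently small $\varepsilon$. The sum over all terms and pieces converges in $BV^k$ and has the required properties.

**(d) ⇒ (a).** Take $\theta=1$. □

## 4. Characterization of Superpositions

Crease-null sets have Lebesgue measure zero, by Fubini's theorem. Creases are $\sigma$-finite for $\mathcal H^d$. So Theorem 3.3 shows that

$$|D^kv|(K)=0\quad\text{if $v$ is special and $K$ is crease-null.}\tag{4.1}$$

Multiplication by a cutoff gives the same statement on $\Omega$.

**Theorem 4.1.** *A function $u\in BV^k(\mathbb R^n)$ is a superposition of special functions if and only if $|D^ku|(K)=0$ for every crease-null set $K$. In that case the cost can be taken to be at most $C(k)|D^ku|$. The condition is also necessary for $u\in BV^k(\Omega)$.*

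*Proof.* **Necessity.** Let $K$ be compact and crease-null. Choose test functions $0\le\varphi_i\le1$ converging pointwise to $\chi_K$. By (4.1) and dominated convergence,

$$D^ku(K)=\lim_i\int\Big(\int\varphi_i\,dD^kv_t\Big)d\pi(t)=0 .$$

Inner regularity gives the claim.

**Sufficiency.** Fix a coordinate hyperplane and an integer $M$. Let $\mathcal B$ be the set of admissible $h$ supported in $\overline{B(0,M)}$ with $\operatorname{Lip}h+[h]\le M$. It is compact in the uniform norm. Restrict each $m_h$ to the cylinder over $B(0,M)$. The measures $\int m_h\,d\pi(h)$, with $\pi$ a probability measure on $\mathcal B$, then form a weak* compact convex set.

There are countably many such sets. Apply Theorem A.3 to them in succession, starting from the singular part of $|D^ku|$. The final remainder is concentrated on a set that is null for all admissible graphs over coordinate hyperplanes. This set is crease-null by Theorem 3.3, so the remainder vanishes. Thus the singular part of $D^ku$ is a countable sum of mutually singular pieces

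$$\tau=D^ku|_Z,\qquad|Z|=0,\qquad\tau\ll m:=\int m_h\,d\pi(h).$$

We identify the direction of one such piece. For a Borel set $\mathcal G\subset\mathcal B$, let $w_{\mathcal G}=\int_{\mathcal G}\chi_{\{x_n>h(x)\}}\,d\pi(h)$. In the cylinder,

$$Dw_{\mathcal G}=\int_{\mathcal G}N_hm_h\,d\pi(h).$$

Write $Dw_{\mathcal B}=Nm$, so that $N_n=1$. Theorem A.2, applied to $(w_{\mathcal G},w_{\mathcal B})$, gives $Dw_{\mathcal G}=N\,\partial_nw_{\mathcal G}$ on $Z$. Since $\mathcal G$ is arbitrary, $N_h=N$ holds $m_h$-almost everywhere on $Z$, for $\pi$-almost every $h$.

Now apply Theorem A.2 to $(\nabla^{k-1}u,w_{\mathcal B})$. By the symmetry of $D^ku$, we get $\tau=\varphi N^{\otimes k}m$ with a scalar $\varphi$ that vanishes outside $Z$. Therefore

$$\tau=\int\varphi N_h^{\otimes k}m_h\,d\pi(h),\qquad|\tau|=\iint|\varphi||N_h|^k\,dm_h\,d\pi(h).$$

Expand $\varphi$ in a series of test functions on the cylinder whose norms, in the sense of the last integral, sum to at most $2|\tau|$. Apply Lemma 3.2 to each term and integrate in $h$. By dominated convergence, sufficiently small values of $\varepsilon$ yield a superposition $w_\tau$ whose cost and $W^{k-1,1}$ norm are at most $C|\tau|$. The measure $D^kw_\tau-\tau$ is absolutely continuous.

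Finally, $u-\sum_\tau w_\tau$ belongs to $W^{k,1}$. It is therefore special, and its total variation is at most $C|D^ku|$. □

## 5. An Analytical Example

We now show that the condition of Theorem 4.1 can fail. The construction is a product of periodic densities, in the spirit of the Riesz product constructions for Ornstein's non-inequality [Orn62, KazWoj24].

The idea is to corrugate a stack of thin sheets with slope $\varepsilon$ at each of $L$ scales. The stack pays only $\varepsilon\sqrt L$ in total variation. A single crease that stays within the stack must pay $\varepsilon L$.

**Theorem 5.1.** *There is $u^*\in C_c^{k-1}(\Omega)\cap BV^k(\Omega)$ whose Cantor part is concentrated on a crease-null set, and such that $\partial_n^ku^*(K)>0$ for some compact crease-null set $K\subset\Omega$. In particular, $u^*$ is not a superposition of special functions.*

*Proof.* **Step 1: construction.** For $j\ge3$ let $\varepsilon_j=1/(j\log^2j)$ and $L_j=\lfloor\log j\rfloor$. Then

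$$\sum_j\varepsilon_j\sqrt{L_j}<\infty,\qquad\sum_j\varepsilon_jL_j=\infty,\qquad2^{L_j}\varepsilon_j\to0 .\tag{5.1}$$

Let $p_j\ge0$ be smooth and $1$-periodic, with mean $1$ and support within distance $\varepsilon_j^2$ of $\mathbb Z$. Let $G_j$ be the periodic function of mean zero with $G_j^{(k)}=p_j-1$. Its derivatives of order less than $k$ are bounded independently of $j$.

Start with $H_2=0$, $g_2=x_n$, $\delta_2=1$, and a nonnegative $\mu_2\in C_c^\infty(\Omega)$ of integral $1$. For a negative power of two $\delta_j$, chosen below, put $R_{j,i}=2^i\delta_j$ and

$$h_j(s)=\varepsilon_j\sum_{i=1}^{L_j}R_{j,i}\cos(s/R_{j,i}),\qquad H_j=H_{j-1}+h_j,\qquad g_j=x_n-H_j(x_1),$$

$$\mu_j=\mu_{j-1}\,p_j(g_j/\delta_j),\qquad u_j=\delta_j^k\,\mu_{j-1}\,G_j(g_j/\delta_j).$$

Choose $\delta_j$ so small that the following hold.

1. $2^{L_j}\delta_j<\delta_{j-1}$, and $\|h_j\|_\infty\le2^{-j}\varepsilon_i^2\delta_i$ for $3\le i<j$.
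2. $4^{L_j}\delta_j^{a-1}\|H_{j-1}^{(a)}\|_\infty\le\varepsilon_j^2$ for $2\le a\le k$.
3. $\|u_j\|_{C^{k-1}}\le2^{-j}$, and the terms of $\nabla^ku_j$ in which $\mu_{j-1}$ is differentiated have sum at most $2^{-j}$ in modulus.
4. $|\int(\mu_j-\mu_{j-1})\,dx_n|\le2^{-j}$ for every $x$, and $|\int_{\mathbb R^n}(\mu_j-\mu_{j-1})|\le2^{-j}$.

This is possible because, with the earlier choices fixed, each left side is $O(\delta_j)$. For condition 4, integrate by parts once in $x_n$. Set $u^*=\sum_{j\ge3}u_j$, which lies in $C_c^{k-1}(\Omega)$.

**Step 2: the derivative of $u^*$.** All $L^p$ norms of a lacunary trigonometric sum with $p<\infty$ are comparable [Zyg59, Chapter V]. Thus $\|h_j'\|_{L^p(0,2\pi)}\le C_p\varepsilon_j\sqrt{L_j}$. By (5.1), the periodic function $\Lambda=1+\sum_j|h_j'|$ is locally in every $L^p$ with $p<\infty$. We have $1\le|\nabla g_j|\le\Lambda(x_1)$.

By condition 2 and a geometric sum, $\delta_j^{a-1}|\nabla^ag_j|\lesssim\varepsilon_j$ for $2\le a\le k$. The chain rule and condition 3 give, on the support of $\mu_2$,

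$$\nabla^ku_j=(\mu_j-\mu_{j-1})(\nabla g_j)^{\otimes k}+O\big(2^{-j}+\varepsilon_j\mu_{j-1}\Lambda^k\big).$$

Put $\tau_j=\mu_j(\nabla g_j)^{\otimes k}$. Then

$$|\nabla^ku_j-(\tau_j-\tau_{j-1})|\lesssim2^{-j}+(\varepsilon_j+|h_j'|)\,\mu_{j-1}\Lambda^k .$$

By condition 4, the integrals $\int\mu_j\,dx_n$ are uniformly bounded. Hence the left side has $L^1$ norm $O(2^{-j}+\varepsilon_j\sqrt{L_j})$, which is summable. For the same reason, the $x_1$-marginal of $|\tau_j|$ is at most $C\Lambda^k\,dx_1$.

It follows that $u^*\in BV^k$, that $\tau_j$ converges weak* to a measure $\tau$, and that $D^ku^*-\tau\in L^1$. The measure $\tau$ is supported in the compact set $K_\infty=\bigcap_j\operatorname{supp}\mu_j$, on which

$$\operatorname{dist}(g_j,\delta_j\mathbb Z)\le\varepsilon_j^2\delta_j\quad\text{for all }j\ge3.\tag{5.2}$$

This set is Lebesgue null, and $\nabla^{k-1}u^*$ is continuous. So $\tau$ is the Cantor part of $D^ku^*$. Its component with all indices equal to $n$ is $\lim\mu_j$, a positive measure of mass at least $\frac34$.

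Let $Z_M$ be the closed set of those $s$ for which $|\int_s^{s'}\Lambda|\le M|s-s'|$ for all $s'$. The union of the $Z_M$ has full measure. The $x_1$-marginal of $|\tau|$ is absolutely continuous, so $\tau$ is concentrated on the union of the compact sets

$$K_M=K_\infty\cap\{x_1\in Z_M\}.$$

It remains to show that each $K_M$ is crease-null.

**Step 3: reduction to graphs over $\{x_n=0\}$.** Suppose that $S=K_M\cap\Gamma$ has positive $\mathcal H^d$ measure for a Besov graph $\Gamma$. The function $H=\lim H_j$ is Lipschitz on $Z_M$. Extend $H|_{Z_M}$ to a Lipschitz function $\tilde H$, and put $\tilde g=x_n-\tilde H(x_1)$.

By (5.2) and condition 1, $\tilde g(K_M)$ lies within distance $2\varepsilon_j^2\delta_j$ of $\delta_j\mathbb Z$ for every $j$. It is therefore a null set. Hence the tangential gradient of $\tilde g$ along $\Gamma$ vanishes almost everywhere on $S$. But $\tilde g$ is Lipschitz and $\tilde g(X+te_n)=\tilde g(X)+t$. So $e_n$ is not tangent to $\Gamma$ at these points.

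By the last statement of Theorem 3.3, there are an admissible function $b$ and a compact set $F\subset\mathbb R^d$ with $|F|>0$ such that $(x,b(x))\in K_\infty$ for all $x\in F$.

**Step 4: second differences.** Let $x,x\pm y\in F$ and $|y|\le2^{L_j}\delta_j$. By (5.2) and condition 2,

$$\operatorname{dist}\big(\Delta_y^2b(x)-\Delta^2_{y_1}h_j(x_1),\ \delta_j\mathbb Z\big)\le5\varepsilon_j^2\delta_j .$$

For large $j$, (5.1) gives $|\Delta^2_{y_1}h_j|\le\delta_j/2$. Adding an integer multiple of $\delta_j$ cannot decrease the modulus of such a number. Therefore

$$|\Delta_y^2b(x)|\ge|\Delta_{y_1}^2h_j(x_1)|-5\varepsilon_j^2\delta_j .\tag{5.3}$$

Fix $R=R_{j,i}$, and let $y$ lie in $Y_R=\{y:|y|\le R,\ y_1>R/2\}$. We have

$$\Delta^2_{y_1}h_j(s)=-4\varepsilon_j\sum_{l=1}^{L_j}R_{j,l}\sin^2\!\Big(\frac{y_1}{2R_{j,l}}\Big)\cos(s/R_{j,l}).$$

Summing two geometric series bounds this function by $C\varepsilon_jR$. Its mean modulus is at least $c\varepsilon_jR$, as the Fourier coefficient with $l=i$ shows.

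Its period tends to zero as $j\to\infty$. Also, $|F\setminus((F+y)\cap(F-y))|\to0$ as $y\to0$. Approximating $F$ in measure by a finite union of boxes, we conclude from (5.3) that

$$\int|\Delta_y^2b(x)|\,dx\ge\tfrac c2\,|F|\,\varepsilon_jR$$

for all large $j$, uniformly in $i$ and in $y\in Y_R$. The sets $Y_R$ are disjoint and have measure comparable to $R^d$. By (2.1),

$$[b]\gtrsim|F|\sum_{j\text{ large}}\varepsilon_jL_j=\infty,$$

a contradiction. □

**Remark 5.2.** The first order coarea formula, applied to $\partial_n^{k-1}u^*$, shows that $K$ contains rectifiable sets of positive $\mathcal H^d$ measure. So the class described in Theorem 3.3 is strictly smaller than the class of rectifiable sets.

## 6. Minimizers of Convex Regularization Functionals

**Theorem 6.1.**

(a) *Let $\mathcal A$ be a nonempty $L^1$-closed set of special functions in $\{v\in M_k:|D^kv|\le1\}$. There is no constant $C$ such that*

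$$\|f\|_{G^k}\le C\sup_{v\in\mathcal A}\Big|\int_\Omega fv\Big|\qquad\text{for all }f\in L^\infty(\Omega).$$

(b) *Let $\mathcal R$ be a seminorm on $BV^k(\Omega)$ that is equivalent to $|D^k\cdot|$ and lower semicontinuous in $L^1$. There are $\varphi\in C_c(\Omega)$ and $a>0$ such that, whenever $y\in\mathbb R$ and $0<\alpha<a|y|$, the functional*

$$\mathcal F(u)=\frac12\Big(\int_\Omega\varphi\,d(\partial_n^ku)-y\Big)^2+\alpha\mathcal R(u)$$

*has minimizers, and every minimizer has a nonzero Cantor part. Moreover, the ball $\{u\in M_k:\mathcal R(u)\le1\}$ has an extreme point with a nonzero Cantor part.*

*Proof.* Take $u^*$ and $K$ from Theorem 5.1. After subtracting a polynomial we may assume $u^*\in M_k$.

(a) The set $\mathcal A\cup(-\mathcal A)$ is compact in $L^1$. If the inequality held, the Hahn–Banach theorem would place a positive multiple of $u^*$ in its closed convex hull. Every point of that hull is the barycenter of a probability measure on $\mathcal A\cup(-\mathcal A)$. This contradicts Theorem 5.1.

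(b) Let $Y=\{u\in M_k:\mathcal R(u)\le1\}$, and let $B$ be the set of special functions in $Y$. Choose test functions $0\le\varphi_i\le1$ with a common compact support in $\Omega$ and $\varphi_i\to\chi_K$ pointwise. The functionals $f_i(u)=\int\varphi_i\,d(\partial_n^ku)$ are uniformly bounded on $Y$. They tend to zero on $B$ by (4.1), and they have a positive limit at $u^*/\mathcal R(u^*)$.

By Theorem A.4, there is an infinite convex combination $A=\sum_i\lambda_if_i$ whose supremum $a$ over $Y$ is not attained on $B$. In particular $a>0$, since $0\in B$. Put $\varphi=\sum_i\lambda_i\varphi_i$, which lies in $C_c(\Omega)$.

The set $Y$ is compact in $L^1$, and $A$ is continuous on it. So the maximizers of $A$ form a nonempty compact face of $Y$ that contains no special function. By the Krein–Milman theorem, this face contains an extreme point of $Y$.

The least value of $\mathcal R$ under the constraint $Au=z$ is $|z|/a$. For $\alpha<a|y|$, the function $\frac12(z-y)^2+\alpha|z|/a$ has a nonzero minimizer. Hence the minimizers of $\mathcal F$ are, modulo polynomials of degree less than $k$, nonzero multiples of the maximizers of $A$. □

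**Remark 6.2.** Part (b) covers every choice of tensor norm in $|D^ku|$, including all Hessian–Schatten variations. The measurement is weak* continuous, as is usual in representer theorems. It is a distribution, and we do not claim that it can be taken in $L^2$. Both conclusions are false for the first order total variation. There the multiples of characteristic functions, taken modulo constants, give a closed family that computes the $G$-norm and contains all extreme points.

## 7. The G-Norm of Band-Limited Data

In this section we work on the torus $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$. For a real trigonometric polynomial $f$ of mean zero, let $\|f\|_{G^k}$ be the supremum of $\int fu$ over periodic $u$ with $|D^ku|\le1$. Put

$$\mathcal C_k(f)=\sup_{0<\mathrm{Per}(E)<\infty}\ \frac1{\mathrm{Per}(E)}\Big|\int_E\nabla^{k-1}(-\Delta)^{1-k}f\Big| .$$

Up to a constant, $\mathcal C_k(f)$ is the largest of finitely many first order $G$-norms.

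Comparing the two quantities leads to homogeneous Fourier multipliers on $BV$. Nonconstant ones are unbounded, by Bonami & Poornima [BonPoo87]. Estimating each of $J$ dyadic frequency bands separately gives a bound of order $J$. For even symbols we improve this to $\sqrt J$. We use the monotonicity of the $L^1$ norm along a semigroup, an idea that also appears in [Sto22].

Fix a radial $\psi\in C_c^\infty(B(0,2))$ with $\psi=1$ on $B(0,1)$. Let $S_j$ be the operator with symbol $\psi(r_j\xi)$.

**Lemma 7.1.** *Let $T$ have an even symbol $m\in C^\infty(\mathbb R^n\setminus\{0\})$ that is homogeneous of degree zero. Then for $v\in BV(\mathbb T^n)$ and $J\ge1$,*

$$\|S_JT\,Dv\|_{L^1}\lesssim\sqrt J\,|Dv| .$$

*Proof.* Let $P_r$ be the Poisson kernel of $\mathbb R^n$, with symbol $e^{-r|\xi|}$. Write $\omega_j=P_{r_j}*Dv=|\omega_j|\,\nu_j$ with measurable unit vectors $\nu_j$. The numbers $I_j=\|\omega_j\|_{L^1}$ are nondecreasing and bounded by $|Dv|$.

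Let $i\in\{j-1,j\}$ and $P=P_{r_i-r_{j+1}}$. Then $\omega_i=P*\omega_{j+1}$, and expanding the square gives

$$\int_{\mathbb T^n}\!\int_{\mathbb R^n}P(X-Y)\,|\omega_{j+1}(Y)|\,|\nu_{j+1}(Y)-\nu_i(X)|^2\,dY\,dX=2(I_{j+1}-I_i).$$

The kernel $P$ is comparable to $P_{r_j}$. Define

$$t_j(X)=\sum_{i=j-1}^j\int P_{r_j}(X-Y)\,|\omega_{j+1}(Y)|\,|\nu_{j+1}(Y)-\nu_i(X)|\,dY .$$

Two applications of the Cauchy–Schwarz inequality yield

$$\sum_{j=1}^J\|t_j\|_{L^1}\lesssim\sum_{j=1}^J\sqrt{|Dv|\,(I_{j+1}-I_{j-1})}\lesssim\sqrt J\,|Dv| .\tag{7.1}$$

Let $e$ be a unit vector and $\Pi_e$ the projection onto $e^\perp$. Since $m$ is even, the function $(m(\xi)-m(e))(\psi(\xi)-\psi(2\xi))$ vanishes on the line $\mathbb Re$. It can therefore be written as $q_e(\xi)\cdot\Pi_e\xi$, where the $q_e$ are uniformly smooth and supported in a fixed annulus. The Fourier coefficients of $Dv$ are parallel to $\xi$, so

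$$(T-m(e))(S_j-S_{j-1})Dv=\kappa_{e,j}*\Pi_e\omega_{j+1}.$$

Here $\kappa_{e,j}$ has symbol $r_j\xi\otimes q_e(r_j\xi)\exp(r_j|\xi|/2)$, and hence $|\kappa_{e,j}|\lesssim P_{r_j}$. Choosing $e=\nu_j(X)$ at the point $X$ gives

$$T(S_j-S_{j-1})Dv=m(\nu_j)(S_j-S_{j-1})Dv+O(t_j).$$

We also have $|S_{j-1}Dv|\lesssim P_{r_j}*|\omega_{j+1}|$. To see this, write $\exp(|\xi|/2)=2\cosh(|\xi|/2)-\exp(-|\xi|/2)$ and note that the first term is smooth. By the triangle inequality,

$$|m(\nu_j)-m(\nu_{j-1})|\,|S_{j-1}Dv|\lesssim t_j .$$

Summation by parts now gives

$$|S_JT\,Dv|\lesssim|S_0T\,Dv|+|S_0Dv|+|S_JDv|+\sum_{j=1}^Jt_j .$$

The first three terms have $L^1$ norm $O(|Dv|)$, and (7.1) completes the proof. □

**Theorem 7.2.** *There is $C=C(n,k)$ such that, for $N\ge2$, every real trigonometric polynomial $f$ with mean zero and frequencies $|\xi|\le N$ satisfies*

$$C^{-1}\|f\|_{G^k}\le\mathcal C_k(f)\le C\sqrt{\log N}\,\|f\|_{G^k}.$$

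*For every large $N$ there is such an $f\ne0$ with $\mathcal C_k(f)\ge C^{-1}\sqrt{\log N}\,\|f\|_{G^k}$.*

*Proof.* Let $F=\nabla^{k-1}(-\Delta)^{1-k}f$. Then $\int fu=\int F\cdot\nabla^{k-1}u$. The coarea formula for the components of $\nabla^{k-1}u$ gives the first inequality.

For the second, take $J=\lceil\log_2N\rceil$. Each component of $\int_EF$ equals $\pm\int fw$, where

$$w=S_J\,\partial^\gamma(-\Delta)^{1-k}\chi_E,\qquad|\gamma|=k-1 .$$

Every component of $\nabla^kw$ is a component of $S_JT\,D\chi_E$, where $T$ has an even symbol $\pm\xi^a/|\xi|^{2k-2}$ with $|a|=2k-2$. By Lemma 7.1, $|D^kw|\lesssim\sqrt J\,\mathrm{Per}(E)$.

**Sharpness.** Suppose that $\mathcal C_k(f)\le D\|f\|_{G^k}$ for all $f$ as in the statement. Let $S=S_J$, now with $N/4<2^J\le N/2$. Insert $f=S\operatorname{div}^k\sigma$ with $|\sigma|\le1$, for which $\|f\|_{G^k}\lesssim1$. This gives $\|S\nabla^{2k-1}\Delta^{1-k}\chi_E\|_{L^1}\lesssim D\,\mathrm{Per}(E)$. Let $U$ be a periodic solution of $\Delta U=\chi_E-|E|/|\mathbb T^n|$. Contracting $k-2$ pairs of indices, we obtain

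$$\|S\nabla^3U\|_{L^1}\lesssim D\,\mathrm{Per}(E).$$

Convolve with a smooth radial mollifier of radius $N^{-1/2}$. By Plancherel's theorem, the convolution of $(I-S)\nabla^3U$ has $L^2$ norm $O(1)$. Since $\nabla^3U$ is harmonic away from $\partial E$, it follows that

$$\int_{\operatorname{dist}(\cdot,\partial E)>N^{-1/2}}|\nabla^3U|\lesssim D\,\mathrm{Per}(E)+1 .\tag{7.2}$$

We choose $E$ depending on two variables only. The calculation is of the kind used for the Beurling transform of a domain in [CruTol12]. Let $q$ be a large fixed integer, and let $L$ be maximal with $q^L\le N^{1/4}$. Put

$$\varepsilon=L^{-1/2},\qquad h(x)=\varepsilon\sum_{i=1}^Lq^{-i}\sin(q^ix),\qquad E=\{-\pi<x_2<h(x_1)\}.$$

By orthogonality, $\mathrm{Per}(E)\lesssim1$.

Write $z=x_1+\mathrm ix_2$ and $\zeta(x)=x+\mathrm ih(x)$. In the strip $|x_2|<\pi$, the distribution $\partial_{\bar z}\partial_z^2U=\frac14\partial_z\chi_E$ is a constant multiple of $d\bar\zeta$ on the curve. So $\partial_z^3U$ differs from a fixed nonzero multiple of $\int(\zeta-z)^{-2}d\bar\zeta$ by a periodic holomorphic function. Both terms are locally bounded as distributions, uniformly in $N$. Hence this holomorphic function is $O(1)$ for $|x_2|\le2$. Since $d\bar\zeta=2dx-d\zeta$ and $\int(\zeta-z)^{-2}d\zeta=0$, we get, off the curve,

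$$\partial_z^3U(z)=c\int_{\mathbb R}\frac{dx}{(\zeta(x)-z)^2}+O(1),\qquad c\ne0.\tag{7.3}$$

Fix $1\le j\le L$ and let $s=\varepsilon\sum_{i<j}\cos(q^ix_0)$. By Chebyshev's inequality, $|s|\le1$ for at least half of the points $x_0$ of a period. For such $x_0$ take $z=\zeta(x_0)+\mathrm it$ with $q^{-j}\le t\le2q^{-j}$. Then $\zeta(x_0+y)-z=A(y)+\mathrm i\,b(y)$, where

$$A(y)=(1+\mathrm is)y-\mathrm it,\qquad b(y)=h(x_0+y)-h(x_0)-sy .$$

The modes $i<j$ contribute $O(\varepsilon\min\{q^iy^2,|y|\})$ each to $b$, and the others contribute $O(\varepsilon t)$ in total. Thus

$$|b(y)|\lesssim\varepsilon(t+|y|)\log(2+|y|/t).$$

For large $N$ we have $|A+\mathrm i\lambda b|\gtrsim t+|y|$ for $0\le\lambda\le1$. This follows from the real part if $|y|\ge t/4$, and from the imaginary part otherwise. In particular, $z$ lies in the domain of integration in (7.2).

Since $\int A^{-2}=\int A^{-3}=0$, Taylor's formula shows that the integral in (7.3) equals

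$$-2\mathrm i\int h(x_0+y)\,A(y)^{-3}\,dy+O(\varepsilon^2/t).$$

By the residue theorem, the $i$-th mode of $h$ contributes a term of modulus

$$\pi\varepsilon\,q^i(1+s^2)^{-3/2}\exp\big(-q^it/(1+s^2)\big).$$

If $q$ is large, the term $i=j$ is more than twice the sum of all others. So the integral in (7.3) has modulus $\gtrsim\varepsilon/t$ for large $N$.

Integrate over $x_0$ and $t$, and sum over the $L$ disjoint layers. The left side of (7.2) is then at least $c'\varepsilon L-C=c'\sqrt L-C$. Hence $D\gtrsim\sqrt{\log N}$. □

## Appendix A. Functions of Bounded Variation and Convexity

We collect the results quoted above.

**Theorem A.1** ([AmbFusPal00, Chapter 3]). *The jump set of a vector-valued $BV$ function is countably $d$-rectifiable. Up to an $\mathcal H^d$-null set, it is the union of the jump sets of the components. Outside the jump set, $\mathcal H^d$-almost every point is a Lebesgue point. For a $W^{1,1}$ function the jump set is $\mathcal H^d$-null.*

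**Theorem A.2** (Alberti [Alb93]). *If $W\in BV_{\mathrm{loc}}(U;\mathbb R^p)$ with $U\subset\mathbb R^n$ open, then the density of the singular part $D^sW$ with respect to $|D^sW|$ has rank one $|D^sW|$-almost everywhere.*

**Theorem A.3** (Glicksberg, König, Seever and Rainwater; see [Rud80, Section 9.4]). *Let $\mathcal K$ be a nonempty weak\* compact convex set of positive Radon measures of a fixed mass on a compact metric space. Every finite positive Radon measure is a sum $\mu_1+\mu_2$, where $\mu_1\ll m$ for some $m\in\mathcal K$, and $\mu_2$ is concentrated on a Borel set that is null for every member of $\mathcal K$.*

**Theorem A.4** (Simons [Sim72]). *Let $(f_i)$ be a uniformly bounded sequence of real functions on a set $Y$, and let $B\subset Y$. Suppose that every $\sum_i\lambda_if_i$ with $\lambda_i\ge0$ and $\sum_i\lambda_i=1$ attains its supremum over $Y$ at a point of $B$. Then $\sup_B\limsup_if_i=\sup_Y\limsup_if_i$.*
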